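# Sum, Euclidean Norm, or Maximum? The Effective Prevalence of a Multiplex Assay When Retests Are Shared

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** When Dorfman pooling is used with a multiplex assay, every specimen in a positive pool is retested alone. The workload then depends on the combined prevalence, which can be as large as the sum of the disease prevalences. Yet specimens from pools that were positive for disjoint sets of diseases can share a retest with no loss of information. We ask how few tests two stages need once this is allowed. Assays are error-free, subjects are independent and identically distributed, and each specimen enters at most one test per stage.

**Methodology/results:** Let $T^*(x)$ be the optimal number of Dorfman tests per subject for one disease of prevalence $x$, and let $\boldsymbol\pi$ be the vector of disease prevalences. In the large-batch limit, a greedy sharing rule needs at most $T^*(\|\boldsymbol\pi\|_2)$ tests per subject under every co-infection structure. No policy can guarantee fewer than $T^*(\|\boldsymbol\pi\|_2/\sqrt5)$. For many equally prevalent diseases and no pool size limit, the upper bound is asymptotically exact. For independent diseases that satisfy one explicit inequality, the optimum is exactly $T^*(\max_i\pi_i)$.

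**Managerial implications:** Sharing needs no new assay, stage, or specimen material, and its guarantee needs no co-infection data. At published 2021 mean prevalences of 18 respiratory diseases, the large-batch workload falls from 0.87 tests per subject to at most 0.60 under any co-infection structure, and to 0.47 under independence.

**Keywords:** Multiplex assay, pooled testing, co-infection, robust design, graph coloring

## 1 Introduction and Motivation

Bish, Bish, and El Hajj [6] partition a set of diseases into multiplex assays and apply Dorfman pooling [9] or individual testing to each assay. An assay needs $T^*(\pi(S))$ tests per subject, where $\pi(S)$ is the probability of having at least one disease in its set $S$. Their robust model replaces $\pi(S)$ by the sum of the prevalence upper limits. Pooling stops paying once this number reaches about 0.31, so the two forms of bundling work against each other.

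Now suppose that one pool is positive only for influenza and another only for respiratory syncytial virus (RSV). Take one specimen from each pool and run the multiplex on their mixture. The second specimen is known to be free of influenza, so the influenza reading belongs to the first. Likewise, the RSV reading belongs to the second. One test has done the work of two. We call it a **shared retest**.

Sharing is blocked whenever two pools have a positive disease in common, so its value depends on the co-infection structure, which is rarely known. This leads to our question: *when retests can be shared, which prevalence belongs in Dorfman's formula?* We answer it for the error-free two-stage policies of §3, in large batches.

**Methodological contributions:** **(1)** The optimal workload is at most $T^*(\sigma)$, where $\sigma^2$ is the probability that two random subjects have a disease in common. Equality holds when any two infected subjects have a disease in common (Theorem 1). **(2)** The robust guarantee therefore improves from the sum of the prevalences to their Euclidean norm. The norm is best possible up to a factor of $\sqrt5$, and is asymptotically exact for many equal prevalences without a pool size limit (Theorem 2). **(3)** Under an explicit condition on conditional prevalences, the whole panel needs only as many tests as its most prevalent disease (Theorem 3).

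**Managerial contributions and insights:** **(1)** Pooling is guaranteed to pay whenever the *squared* prevalences sum to at most 0.094. **(2)** Co-infection, which lowers the workload in [6], can raise it under sharing (Example 1). **(3)** An ordered assay portfolio minimizes the new guarantee, so the shortest path method of [6] can be reused (Corollary 1).

We review related work in §2 and state the model in §3. The general bounds are in §4, their design consequences in §5, and a numerical illustration in §6. We conclude in §7. All proofs are in the Appendix.

## 2 Literature Review

Pooling with multiplex assays has been analyzed for two-stage [17], hierarchical [12], and array [13] procedures, and [6] adds the choice of the assay portfolio. The closest recent work [19] tailors each subject's retest assay to the pooled outcome. This lowers the cost of a retest, but the retests remain individual. Any procedure that confirms infected subjects individually uses at least $\pi(S)$ tests per subject. Theorem 3 goes below this barrier, since its bounds can be small while $\pi(S)$ is close to one. We know of no earlier analysis of shared retests.

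The single-disease literature also studies designs that place a specimen in several first-stage pools, or that use more stages [1, 2]. At low prevalence these designs outperform Dorfman pooling. They lie outside the class for which we prove lower bounds.

Several ideas come from elsewhere. Serving compatible requests with one operation is the clique-cover idea of index coding [5], and our greedy rule is smallest-last coloring [15]. Square-root bounds on the number of colors, with projective planes as extremal examples, are known for hypergraphs [7, 11]. Applied to our pools, that reasoning gives the bound (3) below. The sharper bound (4) takes the square root *before* pooling, and this is what recovers Dorfman's formula exactly.

The inequality behind (4), Lemma 2, is related to the tail problem for sums of $t$ i.i.d. nonnegative variables of mean $x$. The tail bound $1-(1-x)^t$ for that problem is proved in [14] for $x<1/(2t-1)$. It is false for $x$ near $1/t$, and for $t=3$ it fails inside the pooling range. Lemma 2 holds up to $1/t$. Finally, Lemma A.1 is a coloring counterpart of weighted Erdős–Ko–Rado inequalities [10, 18]. Its proof adds one element at a time, as Baranyai's does [4].

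## 3 The Notation, Decision Problem, and Model

### 3.1 The Notation and the Decision Problem

The diseases are $N=\{1,\dots,n\}$, and $[i]=\{1,\dots,i\}$. A subject's **pattern** is the set $X\subseteq N$ of diseases that the subject has. Patterns are i.i.d. across subjects, with an arbitrary law $\boldsymbol p$. For $A\subseteq N$, let
$$\pi(A)=\Pr(X\cap A\ne\emptyset),\qquad \pi_i=\pi(\{i\}),\qquad \pi_1\ge\dots\ge\pi_n>0 .$$
A test reports, without error, the union of the patterns in its pool. Pools hold at most $\overline M$ specimens, where $\max\{n,3\}\le\overline M\le\infty$. For $x\in[0,1]$, put
$$T(x,t)=\frac1t+1-(1-x)^t,\qquad T^*(x)=\min\Big\{1,\ \inf_{2\le t\le \overline M}T(x,t)\Big\},\tag{1}$$
where $t$ is an integer. Set $T^*(x)=1$ for $x>1$. For a pool size $t$, write $q_i=1-(1-\pi_i)^t$ and $\boldsymbol q=(q_i)_{i\in N}$.

Until §5.2 we study one assay, which covers all of $N$. The results apply to any other assay $S$ by restricting the patterns to $S$.

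### 3.2 Model Formulation

**Definition 1.** A *two-stage policy* for a batch of $B$ subjects first tests disjoint pools chosen in advance, possibly leaving some subjects out. It then tests disjoint pools chosen in light of the first outcomes. Every test uses the same assay. The policy must identify every subject's pattern for every assignment of patterns, including assignments of probability zero.

Dorfman pooling and individual testing are both two-stage policies. Let $V_B(\boldsymbol p)$ be the least expected number of tests per subject over all two-stage policies. Since $BV_B$ is subadditive in $B$, the large-batch optimum
$$V(\boldsymbol p)=\lim_{B\to\infty}V_B(\boldsymbol p)=\inf_B V_B(\boldsymbol p)$$
exists. Given prevalence upper limits $\overline{\boldsymbol\pi}\in(0,1]^n$, the robust optimum is
$$\overline V(\overline{\boldsymbol\pi})=\sup\{V(\boldsymbol p):\ \pi_i\le\overline\pi_i\text{ for all }i\}.$$
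With individual retests, the corresponding values are $T^*(\pi(N))$ and $T^*(\|\overline{\boldsymbol\pi}\|_1)$ [6].

## 4 Structural Properties of Optimal Two-Stage Policies

### 4.1 Preliminaries: Retesting as Graph Coloring

**Property 1.** *The function $T^*$ is concave and non-decreasing on $[0,\infty)$, and $T^*(x)<1$ if and only if $x<\underline p=1-3^{-1/3}\approx0.307$. If $0<x<\underline p$, an optimal pool size exists, and every optimal pool size $t$ satisfies $tx\le1$.*

After the first stage, give each subject a **signature**. It is the outcome of the subject's pool if that pool has at least two members. It is $\emptyset$ if the subject was tested alone, and $N$ if the subject was left out. The **conflict graph** has a vertex for each subject with a nonempty signature, and an edge between any two whose signatures intersect.

**Lemma 1.** *Given the first-stage outcomes, the least possible number of second-stage tests is the chromatic number of the conflict graph. It is attained by testing each color class as one pool.*

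A color class has at most $n$ members, so it respects the pool size limit.

**Definition 2.** For a batch of $B=mt$ subjects, the *shared-retest policy* $\mathrm{SR}(t)$ proceeds as follows.

1. Test $m$ disjoint pools of size $t$. Join two positive pools if their outcomes intersect.
2. Repeatedly delete a pool of minimum degree. Then color the pools in reverse order of deletion, giving each the first color not used by its neighbors.
3. For each color and each $a=1,\dots,t$, test together the $a$-th specimens of the pools of that color.

This policy uses no information about $\boldsymbol p$, and never runs more tests than Dorfman pooling with the same pools.

### 4.2 The Effective Prevalence

Let $X$ and $X'$ be independent patterns. A family $\mathcal I$ of nonempty sets is *intersecting* if any two of its members meet. Define
$$\sigma=\sqrt{\Pr(X\cap X'\ne\emptyset)},\qquad \omega=\max_{\mathcal I\text{ intersecting}}\Pr(X\in\mathcal I).$$
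The sets containing disease 1 form an intersecting family. Also, $X$ and $X'$ meet whenever both lie in one intersecting family, and they can meet only if both are nonempty. With the union bound, these facts give
$$\pi_1\le\omega\le\sigma\le\min\{\pi(N),\|\boldsymbol\pi\|_2\}.\tag{2}$$

Our main technical result bounds the conflicts of a pool with pools whose outcomes are at least as prevalent as its own.

**Lemma 2.** *Let $t\ge2$ and $\sigma\le\epsilon\le1/t$, and let $D$ be the union of $t$ independent patterns. For every $A\subseteq N$,*
$$\Pr\big(D\cap A\ne\emptyset\ \text{ and }\ \pi(D)\ge\pi(A)\big)\le1-(1-\epsilon)^t .$$

**Theorem 1.** *For every law $\boldsymbol p$:*

1. *On $m$ pools, the expected number of tests per subject of $\mathrm{SR}(t)$ is at most*
$$\frac1t+\|\boldsymbol q\|_2+\frac1m.\tag{3}$$
*If $\sigma\le\epsilon\le1/t$, it is also at most*
$$T(\epsilon,t)+\frac1m+\sqrt{\frac{\ln m}{2m}}.\tag{4}$$
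2. *$V_B(\boldsymbol p)\ge T^*(\omega)$ for every $B$, and*
$$T^*(\omega)\le V(\boldsymbol p)\le T^*(\sigma).$$

The error terms in (3) and (4) depend neither on $n$ nor on $\boldsymbol p$. Bound (3) is useful for small batches, and (4) is the one that is sharp in the limit.

**Remark 1.** Suppose $\pi(N)<\underline p$. If any two infected subjects share a disease almost surely, then $\omega=\sigma=\pi(N)$, and Dorfman pooling is an optimal two-stage policy. In every other case $\sigma<\pi(N)$, and sharing is strictly better.

**Theorem 2.** *Let $\epsilon=\|\overline{\boldsymbol\pi}\|_2$.*

1. *$\overline V(\overline{\boldsymbol\pi})\le T^*(\epsilon)$. One policy achieves this bound for all admissible laws: individual testing if $\epsilon\ge\underline p$, and otherwise $\mathrm{SR}(t)$ with $t$ optimal for prevalence $\epsilon$.*
2. *$\overline V(\overline{\boldsymbol\pi})\ge T^*(\epsilon/\sqrt5)$.*
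3. *If all upper limits equal $\overline\pi$, and $r$ is a prime with $r^2+r+1\le n$, then $\overline V(\overline{\boldsymbol\pi})\ge T^*(r\overline\pi)$. Hence, for $\overline M=\infty$ and fixed $\epsilon>0$,*
$$\lim_{n\to\infty}\overline V\Big(\frac{\epsilon}{\sqrt n},\dots,\frac{\epsilon}{\sqrt n}\Big)=T^*(\epsilon).$$

Thus the pooling threshold $\underline p$, which [6] applies to the sum of the upper limits, applies under sharing to their Euclidean norm. For example, take 25 diseases of prevalence at most 2% each. The sum is 0.5, so the robust design of [6] for this panel is individual testing. The norm is 0.1, so $\mathrm{SR}(4)$ guarantees at most 0.594 tests per subject in the large-batch limit.

## 5 Design Insight: Co-infections and the Assay Portfolio

### 5.1 Impact of the Co-infection Structure

Theorem 1 shows that no policy beats $T^*(\pi_1)$, the workload of screening for the most prevalent disease alone. We now give a condition under which the other diseases add no tests. For $i\ge2$, let
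$$\hat\pi_i=\max_A\ \Pr\big(i\in X\mid X\cap[i-1]=A\big),$$
where the maximum is over conditioning events of positive probability. For independent diseases, $\hat\pi_i=\pi_i$. With no co-infections, $\hat\pi_i=\pi_i/(1-\pi_1-\dots-\pi_{i-1})$.

**Theorem 3.** *Suppose $\pi_1<\underline p$. Let $t$ be an optimal pool size for prevalence $\pi_1$, and let $K=\lceil1/q_1\rceil$.*

1. *$V(\boldsymbol p)=T^*(\pi_1)$ whenever*
$$1-(1-\hat\pi_i)^t\le\frac1{\min\{i-1,K\}}\qquad\text{for all }i\ge2.\tag{5}$$
2. *For independent diseases, (5) holds if $n\le K$ or $q_{K+1}\le1/K$.*
3. *For any number of independent diseases, with no further condition,*
$$T^*(\pi_1)\le V(\boldsymbol p)\le\frac1t+\frac1{\lfloor1/q_1\rfloor}\le T^*(\pi_1)+\frac{q_1^2}{1-q_1}.$$

The condition in part 2 can fail only if more than $K$ diseases have $q_i$ in the interval $(1/K,\,1/(K-1))$. The upper bounds in Theorem 3 are attained by coloring the positive pools optimally. We do not claim that the greedy rule attains them.

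**Example 1 (co-infection can hurt).** Take three diseases of prevalence 0.05 each, and compare two laws.

- With no co-infections, Dorfman pooling needs $T^*(0.15)\approx0.719$ tests per subject. Condition (5) holds, so $V=T^*(0.05)\approx0.426$.
- Suppose instead that each infected subject has a uniformly random pair of diseases. Then $\omega=\sigma=\pi(N)=0.075$, and both Dorfman pooling and the optimal policy need $T^*(0.075)\approx0.518$.

The law with no co-infections is the worst case in [6]. Under sharing it is a best case for these marginals.

**Example 2 (some condition is needed).** Take three independent diseases of prevalence $1/4$. Then $t=3$, $K=2$, and $q_3=37/64>1/2$, so (5) fails. The Appendix shows that $V\ge0.92$, whereas $T^*(1/4)<0.912$.

### 5.2 Impact on the Assay Portfolio

As in [6], a portfolio is a partition $\boldsymbol S=(S^k)_k$ of $N$. A test with $s$ diseases costs $\tilde c(s)=\lambda c(s)+1-\lambda$, where $c$ is the concave, positive assay cost and $\lambda\in[0,1]$ weighs cost against capacity. Each assay is run by its own two-stage policy. Define
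$$F(\boldsymbol S)=\sum_k\tilde c(|S^k|)\ T^*\bigg(\sqrt{\sum_{i\in S^k}\overline\pi_i^{\,2}}\bigg).$$

**Corollary 1.** *In the large-batch limit:*

1. *Shared retests keep the cost of $\boldsymbol S$ at or below $F(\boldsymbol S)$ for every admissible law. This guarantee never exceeds the robust objective of [6] for $\boldsymbol S$.*
2. *Some minimizer of $F$ is ordered, that is, its assays are intervals when the diseases are sorted by $\overline\pi_i$. It is found by a shortest path computation on $O(n^2)$ edges.*
3. *The worst-case cost of this design is at most $\sqrt5$ times that of any portfolio with any two-stage policies.*

**Remark 2.** Sharing can be combined with tailored retest assays in the spirit of [19]. A shared retest needs to cover only the union of its members' signatures. Since $\tilde c$ is subadditive, it costs no more than retesting each member alone for its own signature.

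## 6 A Case Study of Respiratory Diseases

We use the yearly mean prevalences in Table 3 of [6], with $\overline M=32$ and one assay for all diseases (17 in 2018–2019 and 18 in 2020–2021). Every entry in Table 1 evaluates a formula above at those means.

**Table 1:** Expected tests per subject with one full-panel assay

| Year | $\pi(N)$ | $\Vert\boldsymbol\pi\Vert_2$ | $\pi_1$ | Individual retests, independent diseases | Shared, any law, $B=384$ (upper bound) | Shared, any law, large $B$ (upper bound) | Shared, independent, large $B$ (optimum) |
|---|---|---|---|---|---|---|---|
| 2018 | 0.404 | 0.229 | 0.190 | 1.000 | 0.929 | 0.875 | 0.802 |
| 2019 | 0.484 | 0.318 | 0.293 | 1.000 | 1.000 | 1.000 | 0.980 |
| 2020 | 0.242 | 0.119 | 0.093 | 0.898 | 0.688 | 0.648 | 0.573 |
| 2021 | 0.225 | 0.100 | 0.061 | 0.869 | 0.632 | 0.595 | 0.471 |

The $B=384$ column is bound (3) with $t=3$ in 2018 and $t=4$ in 2020 and 2021. In 2019 it is individual testing. For the last column, the pairs $(t,K)$ are $(3,3)$, $(3,2)$, $(4,4)$, and $(5,4)$. In all four years, (5) continues to hold whenever $\hat\pi_i\le2.5\,\pi_i$ for all $i$, so these optima tolerate substantial dependence.

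**Comparison with the Pareto designs:** Following [6], take $c(s)$ proportional to $25.54+4.46s$, normalized so that $c(n)=1$. The cost of a full-panel design then equals its number of tests.

At the 2021 means, the test-minimizing design of [6] has cost 0.87 and uses 0.87 tests per subject. Its cost-minimizing design has assay sizes 6, 7, 5 and pool sizes 3, 6, 26. Under independence, that design has cost 0.63 and uses 1.25 tests.

In large batches, the single 18-plex with shared retests achieves 0.47 on both measures under independence, and at most 0.60 under any law. It therefore improves on the whole 2021 frontier in both objectives. The gain in 2019 is negligible, because influenza A alone was close to the pooling threshold.

## 7 Conclusions, with Limitations and Future Research Directions

The combined prevalence governs multiplex Dorfman pooling because retests are individual. With shared retests and large batches, the Euclidean norm of the prevalences is a guarantee under every co-infection structure. Under condition (5), the largest prevalence alone determines the optimum.

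**Limitations and Future Research Directions**

Our optimality statements concern the policies of Definition 1. They do not cover overlapping first-stage pools, additional stages, or splitting one specimen's retest across several smaller assays. We also assume error-free readings. A false negative in the first stage could cause a shared reading to be attributed to the wrong subject, so the method needs laboratory validation.

The factor $\sqrt5$ in Theorem 2 is not claimed to be sharp, and the exact robust optimum for general upper limits remains open. The error term in our proof of Theorem 3 depends on $n$, unlike those in Theorem 1. Finally, the case study uses yearly means. Its figures may differ from weekly averages when diseases peak at different times.

## A Appendix

### A.1 Supporting Result

Call a family of at most $K$ pairwise disjoint nonempty sets a **$K$-group**. The empty family is allowed.

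**Lemma A.1.** *Let $D$ be a random subset of $N$, let $K\ge1$ be an integer, and let $w\ge\max\{1/K,\ \max_i\Pr(i\in D)\}$. Suppose that*
$$\rho_i(A):=\Pr\big(i\in D\mid D\cap[i-1]=A\big)\le\frac1{\min\{i-1,K\}}$$
*for all $i\ge2$ and all conditioning events of positive probability. Then there are weights $z_{\mathcal P}\ge0$ on the $K$-groups such that*
$$\sum_{\mathcal P}z_{\mathcal P}=w,\qquad \sum_{\mathcal P\ni A}z_{\mathcal P}=\Pr(D=A)\quad\text{for every }A\ne\emptyset .$$

*Proof.* We construct weights for $D^i=D\cap[i]$ by induction on $i$. For $i=1$, put weight $\Pr(1\in D)$ on $\{\{1\}\}$ and the rest on the empty family.

Suppose weights for $D^{i-1}$ are given. A group $\{A_1,\dots,A_k\}$ of positive weight has $k\le\min\{i-1,K\}$, so $\sum_j\rho_i(A_j)\le1$. For each $j$, move the fraction $\rho_i(A_j)$ of its weight to the group in which $A_j$ is replaced by $A_j\cup\{i\}$. Leave the remaining weight unchanged.

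Every nonempty set other than $\{i\}$ now has the correct total weight for $D^i$. It remains to add the set $\{i\}$ to total weight $u=\Pr(D^i=\{i\})$ of unchanged groups having fewer than $K$ members. Enough such weight is available:

- If $i\le K$, every unchanged group has at most $i-1<K$ members. Their total weight is $w-(\Pr(i\in D)-u)\ge u$.
- If $i>K$, then $\rho_i\le1/K$, so a group with $k$ members leaves at least the fraction $1-k/K$ of its weight unchanged. In terms of the weights for $D^{i-1}$, the available weight is at least
$$\sum_{\mathcal P}z_{\mathcal P}\Big(1-\frac{|\mathcal P|}K\Big)=w-\frac{\Pr(D^{i-1}\ne\emptyset)}K\ge\frac{\Pr(D^{i-1}=\emptyset)}K\ge u.\qquad\square$$

### A.2 Proofs

**Proof of Property 1.** The function $T^*$ is the infimum of the constant 1 and the concave non-decreasing functions $1/t+1-(\max\{1-x,0\})^t$. Next, $T(x,t)<1$ if and only if $x<1-t^{-1/t}$, and the right side is largest over the integers at $t=3$. These two facts also appear in [6].

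Let $0<x<\underline p$. An optimal $t$ exists because $T(x,t)\to1$ as $t\to\infty$. If $t=2$, then $tx\le1$ is clear. If $t\ge3$, then $T(x,t)\le T(x,t-1)$ gives
$$x(1-x)^{t-1}\le\frac1{t(t-1)},$$
and $T(x,t)<1$ gives $(1-x)^t>1/t$. Dividing, $x/(1-x)<1/(t-1)$, that is, $tx<1$. $\square$

**Proof of Lemma 1.** Subjects with empty signatures are already classified. A subject $v$ with nonempty signature $D_v$ is known to be free of every disease outside $D_v$. In a color class, the reading for any $i\in D_v$ is therefore the status of $v$. Hence one test per class suffices.

Conversely, consider the assignment in which every subject $v$ with $D_v\ne\emptyset$ has pattern exactly $D_v$, and every other subject has its known pattern. This assignment is consistent with the first-stage outcomes.

Fix $v$ and $i\in D_v$, and remove $i$ from the pattern of $v$. The first-stage outcomes do not change, because $v$ either was left out or has a pool mate who still has $i$. The policy thus runs the same second stage on both assignments. To distinguish them, it must put $v$ in a second-stage pool that contains no other subject $v'$ with $i\in D_{v'}$.

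This holds for all $i\in D_v$, and $v$ enters only one second-stage pool. So the second-stage pools properly color the conflict graph. $\square$

**Proof of Lemma 2.** Write $D=X_1\cup\dots\cup X_t$, $\tau=\pi(A)$, and $\kappa=1-(1-\epsilon)^t$. Let $E$ be the event in the statement, and suppose that $\Pr(E)>\kappa$. Since
$$\Pr(E)\le\Pr(D\cap A\ne\emptyset)=1-(1-\tau)^t,$$
we have $\tau>\epsilon$.

Let $W=\sum_{a=1}^t\pi(X_a)$. By the definition of $\sigma$ and the subadditivity of $\pi(\cdot)$,
$$\mathbb E[\pi(X_a)]=\sigma^2\le\epsilon^2,\qquad W\ge\pi(D)\ge\tau\ \text{ on }E.\tag{6}$$

*(a) Case $\tau\ge2\epsilon$.* Since $t\epsilon\le1$, we have $\kappa\ge t\epsilon-\binom t2\epsilon^2\ge t\epsilon/2$. Then (6) gives
$$t\epsilon^2\ge\mathbb E[W]\ge\tau\Pr(E)>2\epsilon\kappa\ge t\epsilon^2,$$
a contradiction.

*(b) Case $\epsilon<\tau<2\epsilon$.* Put $\theta=\epsilon/\tau\in(1/2,1)$. Independently mark each index $a$ for which $X_a\cap A\ne\emptyset$, with probability $\theta$. Unconditionally, the indices are then marked independently, each with probability $\epsilon$. Let $G$ be the event that exactly one index is marked, and let $\beta=t(1-\epsilon)^{t-1}$. Then $\Pr(G)=\beta\epsilon$. We bound $\mathbb E[W\mathbf 1_G]$ in two ways.

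First, condition on $X_a$ and on whether $a$ is marked. If $a$ is marked, $G$ has probability $(1-\epsilon)^{t-1}$. If not, $G$ has probability $(t-1)\epsilon(1-\epsilon)^{t-2}$, which is at most $(1-\epsilon)^{t-1}$ because $t\epsilon\le1$. Summing over $a$ and using (6),
$$\mathbb E[W\mathbf 1_G]\le t(1-\epsilon)^{t-1}\epsilon^2=\beta\epsilon^2.\tag{7}$$

Second, condition on all $t$ patterns, and suppose that $j$ of them meet $A$. If $j=0$, then $G$ is impossible. If $j\ge1$, then $G$ has probability
$$j\theta(1-\theta)^{j-1}\le\theta\,j\,2^{1-j}\le\theta .$$
The event $E$ depends only on the patterns and implies $j\ge1$. Therefore
$$\Pr(G\setminus E)\le\theta\big[1-(1-\tau)^t-\Pr(E)\big]<\theta\big[(1-\epsilon)^t-(1-\tau)^t\big]\le\theta\beta(\tau-\epsilon),$$
where the last step uses the convexity of $(1-x)^t$. By (6) and $\tau\theta=\epsilon$,
$$\mathbb E[W\mathbf 1_G]\ge\tau\Pr(G\cap E)>\tau\beta\epsilon-\epsilon\beta(\tau-\epsilon)=\beta\epsilon^2 .$$
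This contradicts (7). $\square$

**Proof of Theorem 1.**

*Part 1.* Let $D_1,\dots,D_m$ be the pool outcomes, and let $k$ be the number of colors used. Each second-stage test combines specimens with disjoint signatures, so the policy is correct by Lemma 1. It runs $m+tk$ tests, which is $1/t+k/m$ per subject.

Since each pool receives the first available color, there is an edge between any two color classes. Two given pools are adjacent with probability at most $\sum_iq_i^2$. Hence
$$\mathbb E[k(k-1)]\le m(m-1)\|\boldsymbol q\|_2^2 .$$
Jensen's inequality gives $\mathbb E[k]\le1+m\|\boldsymbol q\|_2$, which proves (3).

For (4), the case $m=1$ is trivial, so let $m\ge2$. Define
$$Z_j=\big|\{l\ne j:\ D_l\cap D_j\ne\emptyset,\ \pi(D_l)\ge\pi(D_j)\}\big|.$$
In any nonempty subgraph, a pool $j$ that minimizes $\pi(D_j)$ has degree at most $Z_j$. So every pool has degree at most $\max_jZ_j$ at the moment it is deleted. When it is colored, at most that many of its neighbors already have colors. Thus $k\le1+\max_jZ_j$.

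Given $D_j$, the variable $Z_j$ is binomial with $m-1$ trials. By Lemma 2 with $A=D_j$, its success probability is at most $\kappa=1-(1-\epsilon)^t$. Hoeffding's lemma gives $\mathbb E[e^{u(Z_j-m\kappa)}]\le e^{u^2m/8}$ for $u>0$. Consequently,
$$\mathbb E\big[\max_jZ_j\big]\le m\kappa+\frac{\ln m}u+\frac{um}8 .$$
Taking $u=\sqrt{8\ln m/m}$ proves (4).

*Part 2.* If $\sigma\ge\underline p$, individual testing gives the upper bound. Otherwise, let $t$ be optimal for prevalence $\sigma$. Property 1 gives $t\sigma\le1$, so (4) applies with $\epsilon=\sigma$. Let $m\to\infty$.

For the lower bound, fix an intersecting family $\mathcal I$ of probability $\omega$ and any two-stage policy. Consider the subjects who are left out of the first stage, together with those whose pool has at least two members and contains a pattern in $\mathcal I$. These subjects form a clique in the conflict graph. By Lemma 1, there are at least as many second-stage tests as subjects in this clique.

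Charge each first-stage test equally to its members, and charge one further test to each subject in the clique. A subject who is tested alone or left out is charged 1. A subject in a pool of size $t\ge2$ is charged $T(\omega,t)$ in expectation. Every expected charge is at least $T^*(\omega)$. $\square$

**Proof of Theorem 2.**

*Part 1.* By (2), every admissible law has $\sigma\le\epsilon$. If $\epsilon<\underline p$, Property 1 gives $t\epsilon\le1$ for the stated pool size. Bound (4) then applies, uniformly over all admissible laws.

For parts 2 and 3, Theorem 1 shows that it suffices to construct an admissible law with large $\omega$. Its marginals may fall short of the upper limits. They can be raised to equality by adding infections at random. This does not decrease $\omega$, because the supersets of the members of an intersecting family again form an intersecting family.

*Part 2.* Sort the upper limits in non-increasing order, and let $w=\min\{1,\epsilon/\sqrt5\}$. If $\overline\pi_1\ge w$, any law with marginals $\overline{\boldsymbol\pi}$ has $\omega\ge w$. So assume $\overline\pi_1<w$.

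We first cover the triangle $\Delta=\{(u,v):0\le v\le u<w\}$ with half-open, axis-parallel squares of sides $\ell_i=\overline\pi_i/2$. We use a shelf construction in the manner of [16].

Put $H_0=0$. While $H_{j-1}<w$, build row $j$ as follows. Starting at the point $(H_{j-1},H_{j-1})$, place the next squares side by side until their total width is at least $w-H_{j-1}$. Let $h_j$ be the side of the last square placed, and put $H_j=H_{j-1}+h_j$. The completed row covers $[H_{j-1},w)\times[H_{j-1},H_j)$. Hence $\Delta$ is covered as soon as $H_j\ge w$.

Suppose the squares run out after $k$ complete rows, with $H_k<w$ and with an incomplete, possibly empty, row $k+1$. Put $h_0=\ell_1$, and set aside the last square of each complete row. The other squares of row $j$ have sides at most $h_{j-1}$ and total width less than $w-H_{j-1}$. Therefore
$$\sum_i\ell_i^2\le\sum_{j=1}^{k+1}h_{j-1}(w-H_{j-1})+\sum_{j=1}^kh_j^2=\ell_1w+\sum_{j=1}^kh_j(w-H_{j-1}).$$
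Now $h_j(w-H_{j-1})=\int_{H_{j-1}}^{H_j}(w-u)\,du+h_j^2/2$, and $\sum_{j=1}^kh_j^2\le\ell_1w$. Since $\ell_1<w/2$,
$$\frac{\epsilon^2}4=\sum_i\ell_i^2\le\frac{w^2}2+\frac32\,\ell_1w<\frac54w^2\le\frac{\epsilon^2}4 .$$
This contradiction shows that the cover exists.

Write square $i$ as $I_i\times J_i$, with both intervals empty if the square is unused. Let $U$ be uniform on $[0,1)$. Define $X=\{i:U\in I_i\cup J_i\}$ if $U<w$, and $X=\emptyset$ otherwise. Then $\Pr(i\in X)\le2\ell_i=\overline\pi_i$.

For $0\le v\le u<w$, a square that covers $(u,v)$ gives a disease common to the patterns at $U=u$ and $U=v$. So $\omega\ge w$, and $V\ge T^*(w)=T^*(\epsilon/\sqrt5)$.

*Part 3.* Identify $r^2+r+1$ of the diseases with the points of the projective plane of order $r$. With probability $w=\min\{1,r\overline\pi\}$, let $X$ be a uniformly random line, and otherwise let $X=\emptyset$. Each of these diseases has prevalence
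$$\frac{w(r+1)}{r^2+r+1}\le\frac wr\le\overline\pi .$$
Any two lines meet, so $\omega\ge w$ and $V\ge T^*(r\overline\pi)$.

By the prime number theorem, the largest admissible $r$ satisfies $r/\sqrt n\to1$. The limit follows from part 1 and the continuity of $T^*$ on $(0,\infty)$. $\square$

**Proof of Theorem 3.** The lower bound $V\ge T^*(\pi_1)$ follows from Theorem 1 and (2).

For the upper bounds, let $D$ be the outcome of a pool of size $t$. Condition on the restrictions to $[i-1]$ of all $t$ patterns. The patterns then contain $i$ independently, each with probability at most $\hat\pi_i$. Averaging gives
$$\rho_i(A)\le1-(1-\hat\pi_i)^t.\tag{8}$$

We claim that whenever Lemma A.1 applies to $D$ with total weight $w$, we have $V\le1/t+w$. Test $m$ pools of size $t$. For each group $\mathcal P$, reserve $\lceil mz_{\mathcal P}\rceil$ colors, each with one slot for every outcome $A\in\mathcal P$. A nonempty outcome $A$ then has at least $m\Pr(D=A)$ slots.

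Put each positive pool in a slot for its outcome, and give each leftover pool a color of its own. The number of pools with outcome $A$ is binomial with mean $m\Pr(D=A)$, so the expected number of leftovers is at most $2^n\sqrt m$. The expected number of colors is thus $mw+o(m)$ for fixed $n$. Each color needs $t$ tests, which proves the claim.

*Part 1.* By (5) and (8), Lemma A.1 applies with $K=\lceil1/q_1\rceil$ and $w=q_1\ge1/K$. Hence $V\le1/t+q_1=T^*(\pi_1)$.

*Part 2.* Here the left side of (5) is $q_i$. For $2\le i\le K$, we have $(i-1)q_i\le(K-1)q_1<1$. For $i>K$, we have $q_i\le q_{K+1}\le1/K$.

*Part 3.* Apply Lemma A.1 with $K'=\lfloor1/q_1\rfloor$ in place of $K$ and with $w=1/K'$. Its hypotheses hold because $\rho_i(A)=q_i\le q_1\le1/K'$. Finally, $K'>1/q_1-1$ gives $1/K'\le q_1+q_1^2/(1-q_1)$. $\square$

**Proof of the claim in Example 2.** The subjects whose signatures contain disease 1 form a clique. So do the subjects whose signatures contain at least two of the three diseases. Use the charging argument of Theorem 1 with the average of these two cliques.

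A subject who is tested alone or left out is charged 1. With $q=1-(3/4)^t$, a subject in a pool of size $t\ge2$ is charged, in expectation,
$$\frac1t+\frac{q+3q^2-2q^3}2 .$$
This exceeds 0.922 for $t=2$ and 0.930 for $t=3$. For $t\ge4$ we have $q>1/2$, so $3q^2-2q^3\ge q$, and the charge is at least $T(1/4,t)>0.933$. Thus $V\ge0.92$, while $T^*(1/4)=1/3+37/64<0.912$. $\square$

**Proof of Corollary 1.**

*Part 1.* Apply Theorem 2 to each assay. The comparison with [6] follows from $\|\cdot\|_2\le\|\cdot\|_1$ and the monotonicity of $T^*$.

*Part 2.* This is the concavity argument of [3, 8], applied to the attributes $\overline\pi_i^{\,2}$. Take a minimizer of $F$ and fix its assay sizes. By Property 1, the $k$-th term of $F$ is a concave function of $y_k=\sum_{i\in S^k}\overline\pi_i^{\,2}>0$. Bound that term above by a supporting line at the current value of $y_k$, with slope $g_k$.

Among partitions with these sizes, the rearrangement inequality shows that $\sum_kg_ky_k$ is minimized by filling the assays in non-decreasing order of $g_k$ with the diseases in non-increasing order of $\overline\pi_i$. This gives an ordered partition whose value of $F$ is no larger. Ordered partitions correspond to paths in the acyclic graph that has one edge for each interval of diseases, as in [6].

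*Part 3.* Given any portfolio $\boldsymbol S$, use the law from part 2 of Theorem 2 on each assay, independently across assays. Concavity and nonnegativity give $T^*(x/\sqrt5)\ge T^*(x)/\sqrt5$. So the worst-case cost of $\boldsymbol S$ is at least $F(\boldsymbol S)/\sqrt5$, and hence at least $(\min F)/\sqrt5$. By part 1, the worst-case cost of our design is at most $\min F$. $\square$
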